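\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\pair}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}

\title{A characterization of global input-to-state stability w.r.t.~attractors of nonlinear reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

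\maketitle

\begin{abstract}
\small\noindent
We consider dissipative reaction-diffusion equations with a one-sided Lipschitz nonlinearity $g$ of polynomial growth and a disturbance $h\,u(t)$, where $u$ is bounded and scalar and the profile $h$ may be a distribution. We determine exactly for which $h$ they are globally input-to-state stable in $L^2$ w.r.t.~the attractor of the undisturbed equation. This is the case as soon as, for a single nonzero $u$, there is a single square-integrable local solution $y$ with $g(y)$ integrable. In particular, it is the case for every $h \in L^2$, which answers a question of Dashkovskiy, Kapustyan and Schmid.
\end{abstract}

\section{Introduction}

The subject of this paper is the disturbed reaction-diffusion equation
\begin{align} \label{eq:rd}
\begin{split}
\partial_t y(t,\zeta) &= \Delta y(t,\zeta) + g(y(t,\zeta)) + h(\zeta) u(t) \qquad (\zeta \in \Omega) \\
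y(t,\zeta) &= 0 \qquad (\zeta \in \partial \Omega)
\end{split}
\end{align}
in a smooth bounded domain $\Omega \subset \R^d$. The disturbance $u$ is taken from $\U := L^{\infty}([0,\infty),\R)$, and $g$ is one-sided Lipschitz and dissipative of order $m := p-1 \ge 1$ (Condition~\ref{cond}). The model case is the Chafee--Infante nonlinearity $g(r) = \lambda(r - r^3)$, for which $m=3$. For $u = 0$ the equation has a global attractor $\Theta \subset L^2(\Omega)$, and we are interested in the input-to-state stability estimate
\begin{align} \label{eq:iss}
\norm{y(t)}_{\Theta,q} \le \beta(\norm{y(0)}_{\Theta,q},t) + \gamma(\norm{u}_{\infty}) \qquad (t \ge 0),
\end{align}
where $\beta \in \mathcal{KL}$, $\gamma \in \mathcal{K}$ and $\norm{x}_{\Theta,q}$ is the distance from $x$ to $\Theta$ in $L^q(\Omega)$. Dashkovskiy, Kapustyan and Schmid~\cite{DKS} (Theorem~3.3) proved~\eqref{eq:iss} for $q=2$ and $h \in L^2(\Omega)$, provided that $\norm{y(0)}_{\Theta,2}$ and $\norm{u}_\infty$ are small. They asked whether a semi-global version is true.
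\smallskip

We prove~\eqref{eq:iss} for the same nonlinearities with no smallness assumption, and we find all profiles $h$ for which it holds. We allow $q = 2$ as well as every $q \in (1,\infty)$ different from $m$. Let $A$ be the negative Dirichlet Laplacian, understood in the very weak sense, let $\ell := \max\{q,m\}$, and put
\begin{align} \label{eq:H}
\cH := A L^{\ell}(\Omega) + L^{\ell/m}(\Omega), \qquad
N(h) := \inf\big\{ \norm{a}_{\ell} + \norm{f}_{\ell/m}^{1/m} : h = Aa+f \big\}.
\end{align}
By a solution we mean a very weak solution for which $g(y)$ is integrable. The results are as follows.
\begin{itemize}
\item[(i)] Equation~\eqref{eq:rd} is well-posed and globally input-to-state stable w.r.t.~$\Theta$ in $L^q(\Omega)$ if and only if $h \in \cH$. For $h \notin \cH$ it has no solution in $L^q((0,T)\times\Omega)$ at all, unless $u$ vanishes on $(0,T)$ (Theorem~\ref{thm:main}). The space $\cH$ also accommodates Dirichlet boundary disturbances.
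\item[(ii)] For $q=2$, all $h \in H^{-\sigma}$ are admissible in the sense of~(i) exactly when $\sigma$ does not exceed an explicit number (Corollary~\ref{cor:sobolev}). For the Chafee--Infante equation this number is $11/6$ if $d=1$, $5/3$ if $d=2$, and $3/2$ for all $d \ge 3$.
\item[(iii)] If $q \ge m$ and $0 \ne h \in \cH$, the best possible gain $\gamma(r)$ equals $N(rh)$ up to constant factors for large $r$. If in addition $\Theta$ is exponentially stable, this is true for all $r$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item[(iv)] If $h \in L^{\ell}(\Omega)$, then $\norm{u}_{\infty}$ can be replaced by a weaker norm, in which fast oscillations of large amplitude are small. For $q \ge m$ no other $h$ has this property (Theorem~\ref{thm:filter}).
\end{itemize}
The proofs use no Lyapunov function. They rest on a bound, uniform in time, for the heat equation with absorption and a rough time-dependent source (Lemma~\ref{lm:key}).
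\smallskip

The closest earlier result besides~\cite{DKS} is in~\cite{SKD}, where the asymptotic gain property and input-to-state practical stability, that is, \eqref{eq:iss} with an additive constant, are proved for bounded input operators. An asymptotic gain result in the space of continuous functions is given in~\cite{KKSK}, and the stability of the attractor under boundary disturbances is studied in~\cite{KK}. For boundary inputs and stability w.r.t.~an equilibrium, see~\cite{MKK} and the survey~\cite{Sch}. For the linear heat equation in $L^2$, the results of Jacob, Schwenninger and Zwart~\cite{JSZ} show that the admissible profiles are those in $AL^2 = H^{-2}$, and we follow them in treating scalar bounded inputs by functional calculus. Sums like~\eqref{eq:H} are familiar from stationary problems with measure data, through the work of Baras and Pierre~\cite{BP} and of Gallou\"et and Morel~\cite{GM}. Parabolic existence results for measures dominated by product measures can be found in~\cite{BVN}. To our knowledge, neither the global estimate~\eqref{eq:iss} nor the class of profiles for which it holds has been published before. For $h \in L^2(\Omega)$ the step from local to global is short (Lemma~\ref{lm:global}), and most of our work goes into reaching all of $\cH$.
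\smallskip

We fix some notation. We write $L^r := L^r(\Omega,\R)$ with norm $\norm{\cdot}_r$ and dual exponent $r'$, as well as $Q_T := (0,T) \times \Omega$, $\R_0^+ := [0,\infty)$ and $x^{\pm} := \max\{\pm x,0\}$. The class $\mathcal{K}$ consists of the continuous strictly increasing functions on $\R_0^+$ that vanish at $0$, and $\mathcal{K}_{\infty}$ of the unbounded ones among them. A continuous function $\beta$ is in $\mathcal{KL}$ if $\beta(\cdot,t) \in \mathcal{K}$ for all $t$ and $\beta(r,\cdot)$ decreases strictly to $0$ for all $r>0$. Let $(\phi_k)$ be an orthonormal basis of eigenfunctions of $A$ with eigenvalues $0 < \mu_1 \le \mu_2 \le \dots$, let $\D$ be their linear span, and let $\D'$ be the space of all linear functionals on $\D$. Then $L^1$ embeds into $\D'$, the space $\D$ is dense in $L^r$ for $r<\infty$, and $A$ acts bijectively on $\D'$ by transposition. We put
\begin{align*}
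H^{\sigma} := \Big\{ h \in \D' : \sum\nolimits_k \mu_k^{\sigma} \pair{h,\phi_k}^2 < \infty \Big\} \qquad (\sigma \in \R).
\end{align*}
Unless stated otherwise, constants depend only on $\Omega$, $g$, $p$ and $q$, and $C$ may change from line to line.

\section{Some preliminaries}

This section contains the solution theory for rough profiles and the estimates on which everything else is built. Parts (i) and (ii) of our standing assumption are the hypotheses on $\Omega$ and $g$ from~\cite{DKS}.

\begin{cond} \label{cond}
\begin{itemize}
\item[(i)] $\Omega \subset \R^d$ is a bounded domain with smooth boundary and $p \in [2,\infty)$.
\item[(ii)] $g \in C^1(\R,\R)$ and, for some $\alpha_1,\alpha_2,\kappa,\lambda > 0$,
\begin{align*}
-\kappa - \alpha_1|r|^p \le g(r) r \le \kappa - \alpha_2 |r|^p \qquad \text{and} \qquad g'(r) \le \lambda \qquad (r \in \R).
\end{align*}
\item[(iii)] $q = 2$ or $q \in (1,\infty) \setminus \{m\}$, where $m = p-1$.
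\end{itemize}
\end{cond}

Write $P := \partial_t + A$. Equations involving $P$ are always tested against $\D$ and read in the sense of distributions in $t$. For $h \in \D'$ and $u \in \U$, a \emph{solution} of~\eqref{eq:rd} on $[0,T]$ is a function $y \in C([0,T],L^1) \cap L^m(Q_T)$ with $Py = g(y) + hu$, that is,
\begin{align} \label{eq:sol}
\frac{\mathrm{d}}{\mathrm{d}t} \pair{y,\phi} + \pair{y,A\phi} = \pair{g(y),\phi} + \pair{h,\phi} u \qquad (\phi \in \D).
\end{align}
The requirement $y \in L^m(Q_T)$ says precisely that $g(y) \in L^1(Q_T)$. The weak solutions of~\cite{DKS} are solutions in this sense. From now on we fix $c := 4^{-m}\alpha_2$.

\begin{lm} \label{lm:g}
Assume Condition~\ref{cond}. Then, for all $r,w,z \in \R$,
\begin{align} \label{eq:g1}
|g(r)| \le C(1+|r|^m), \qquad \sgn(w)\, g(w+z) \le -c|w|^m + C(1+|z|^m).
\end{align}
For every $R>0$ there is a $\Lambda = \Lambda_R > 0$ such that, for $|\theta| \le R$, the function $G(r) := g(\theta+r)-g(\theta)$ satisfies
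\begin{gather}
|G(r)| \le \Lambda(|r|+|r|^m), \qquad \sgn(r)\, G(r) \le \Lambda|r| - 2^m c|r|^m, \label{eq:g2}\\
\sgn(w)\, G(w+z) \le \Lambda |w| - c|w|^m + \Lambda(|z|+|z|^m). \label{eq:g3}
\end{gather}
\end{lm}

\begin{proof}
Condition~\ref{cond} gives the bound on $|g|$ and $\sgn(r) g(r) \le C - \alpha_2|r|^m$. For $|r| \ge 2R+1$ these imply~\eqref{eq:g2}, because $\theta+r$ then has the sign of $r$ and modulus at least $|r|/2$. For $|r| \le 2R+1$, \eqref{eq:g2} holds because $g$ is locally Lipschitz. The two inequalities involving $w$ follow, after enlarging the constants, by distinguishing two cases. If $|w| > 2|z|$, then $w+z$ has the sign of $w$ and modulus at least $|w|/2$, and we use the one-sided bounds. If $|w| \le 2|z|$, we use the bounds on $|g|$ and $|G|$.
\end{proof}

We need three known facts about the heat semigroup. First, $\e^{-tA}$ is positive and contractive on every $L^r$, the operator $\e^{-A}$ maps $L^1$ boundedly into $L^{\infty}$, and $\norm{\e^{-tA}x}_q \le \e^{-\omega t}\norm{x}_q$ for some $\omega>0$. Second, for $j=0,1,2$ the kernel of $(tA)^j\e^{-tA}$ is bounded in modulus by $Ct^{-d/2}\exp(-|\zeta-\zeta'|^2/(Ct))$, see~\cite{Ou} (Chapter~6). These operators are therefore uniformly bounded on $L^1$, and
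\begin{align} \label{eq:max}
|(tA)^j \e^{-tA} a| \le C a^* \qquad (t>0,\ j=0,1,2).
\end{align}
Here $a^*$ is the Hardy--Littlewood maximal function of the zero extension of $a$, so that $\norm{a^*}_r \le C_r\norm{a}_r$ for $r>1$. Third, for $v \in \U$ with $\norm{v}_{\infty} \le 1$, the operators
\begin{align*}
M_t^v a := \int_0^t A\e^{-sA}a \; v(t-s) \d s \qquad (a \in \D)
\end{align*}
extend to $L^r$ for $1<r<\infty$, with
\begin{align} \label{eq:mult}
\norm{M_t^v a}_r \le C_r \norm{a}_r \qquad (t \ge 0)
\end{align}
and $C_r$ independent of $t$ and $v$. This is Stein's theorem on multipliers of Laplace transform type~\cite{St}. In our setting it follows from~\cite{Co} (Theorem~2), by which $A$ has a bounded holomorphic functional calculus in $L^r$ on every sector of half-angle $\psi > \pi|1/r-1/2|$. Indeed, for $\psi < \pi/2$ the symbol of $M_t^v$ is bounded by $1/\cos\psi$ on that sector. By density, $z(t) := M_t^v a$ is continuous in $L^r$ for $a \in L^r$ and satisfies $Pz = (Aa)v$ and $z(0)=0$.
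\smallskip

Let $\W_T$ be the space of all $w \in C([0,T],L^1)$ with $Pw \in L^1(Q_T)$. Testing with the $\phi_k$ shows that these are exactly the functions $\e^{-tA}w_0 + \int_0^t \e^{-(t-s)A}F(s)\d s$ with $w_0 \in L^1$ and $F \in L^1(Q_T)$. The next two lemmas are standard $L^1$ theory in the spirit of Kato's inequality and of~\cite{BS}.

\begin{lm} \label{lm:kato}
For $w \in \W_T$, $k \ge 0$ and $0 \le s \le t \le T$,
\begin{align} \label{eq:kato}
\int_{\Omega} (w(t)-k)^+ \le \int_{\Omega} (w(s)-k)^+ + \int_s^t \int_{\{w(\tau)>k\}} Pw(\tau) \d\zeta \d\tau.
\end{align}
\end{lm}

\begin{proof}
Let $j$ be smooth and convex with bounded derivative and $j = 0$ on $(-\infty,0]$. If $w(0)$ and $Pw$ are test functions, integration by parts gives $\int j(w(t)) \le \int j(w(s)) + \int_s^t\int j'(w)Pw$. This extends to all $w \in \W_T$ by approximating the data in $L^1$. Now let $j'$ increase to the indicator function of $(k,\infty)$.
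\end{proof}

\begin{lm} \label{lm:model}
For $0 \le Z \in L^m(Q_T)$ and $0 \le x \in L^1$ there is a unique nonnegative $V = V[Z,x] \in \W_T \cap L^m(Q_T)$ with
\begin{align*}
PV + cV^m = cZ^m \qquad \text{and} \qquad V(0) = x.
\end{align*}
It is nondecreasing in $Z$ and $x$. With $V[Z] := V[Z,0]$, the following holds.
\begin{itemize}
\item[(i)] $\norm{V[Z_1](t)-V[Z_2](t)}_1 \le c\norm{Z_1^m-Z_2^m}_{L^1(Q_T)}$ and $V[Z_1+Z_2] \le 2^{m-1}(V[Z_1]+V[Z_2])$.
\item[(ii)] $\norm{V[Z]}_{L^r(Q_T)} \le \norm{Z}_{L^r(Q_T)}$ for $m \le r \le \infty$. If $Z$ is independent of $t$, then $\norm{V[Z](t)}_m \le \norm{Z}_m$ for all $t$.
\item[(iii)] Let $w \in \W_T$, $\Lambda \ge 0$ and $0 \le Y \in L^1(Q_T)$. If $Pw \le \Lambda w - cw^m + Y + cZ^m$ almost everywhere on $\{w>0\}$, then, with $V = V[Z,x]$,
\begin{align*}
w(t) \le V(t) + \e^{t(\Lambda-A)}(w(0)-x)^+ + \int_0^t \e^{(t-s)(\Lambda-A)} \big(\Lambda V(s)+Y(s)\big) \d s.
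\end{align*}
\end{itemize}
\end{lm}

\begin{proof}
Applied to differences, \eqref{eq:kato} with $k=0$ yields the comparison principle for sub- and supersolutions, uniqueness, and the first part of~(i). The second part of~(i) follows because its right-hand side is a supersolution. For bounded data there is a local bounded solution, and it is global since~\eqref{eq:kato} gives $0 \le V \le \max\{\norm{x}_{\infty},\norm{Z}_{\infty}\}$. Also, \eqref{eq:kato} gives $c\iint V^m \le \norm{x}_1 + c\iint Z^m$. So general data can be treated by truncation and monotone convergence.

For~(ii) we may assume that $Z$ is bounded and $r<\infty$. By~\eqref{eq:kato} we have $\iint_{\{V>k\}} V^m \le \iint_{\{V>k\}} Z^m$ for all $k \ge 0$. For $r=m$ take $k=0$. For $r>m$, integration against $k^{r-m-1}\d k$ gives $\iint V^r \le \iint Z^mV^{r-m}$, and H\"older's inequality applies. If $Z$ is independent of $t$, then $V[Z]$ exists for all times and is nondecreasing in $t$ by comparison. Hence $(T-t)\norm{V[Z](t)}_m^m \le T\norm{Z}_m^m$ for all $T>t$, and we let $T \to \infty$.

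The right-hand side $W$ in~(iii) satisfies $W \ge V \ge 0$, $W(0) \ge w(0)$ and $PW = \Lambda W - cV^m + Y + cZ^m$. Thus $P(w-W) \le \Lambda(w-W)$ on $\{w>W\}$. By~\eqref{eq:kato} and Gr\"onwall's lemma, $(w-W)^+=0$.
\end{proof}

We now come to the central estimate. It is an endpoint bound at each fixed time, and~\eqref{eq:mult} provides no time-independent majorant of the source with which one could compare.

\begin{lm} \label{lm:key}
Assume Condition~\ref{cond}. Let $a,b \in L^{\ell}$ with $b \ge 0$, let $\norm{v}_{\infty} \le 1$ and put $Z(t) := |M_t^v a| + b$. Then
\begin{align*}
\norm{V[Z](t)}_q \le C\big( \norm{a}_{\ell} + \norm{b}_{\ell} \big) \qquad (t \ge 0).
\end{align*}
\end{lm}

\begin{proof}
By~\eqref{eq:mult}, Lemma~\ref{lm:model}~(i) and Fatou's lemma, we may assume that $a \in \D$ and that $b$ is bounded. Write $V := V[Z]$ and $n := \norm{a}_{\ell}+\norm{b}_{\ell}$, and assume $n>0$.
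\smallskip

In a first step, we estimate the part of $V$ above a level $k>0$. Put
\begin{align*}
I_k(t) := \int_{\Omega} (V(t)-k)^+ \qquad \text{and} \qquad J_k := \sup_{s \ge 0} \int_{\{Z(s)>k/2\}} Z(s)^m.
\end{align*}
On $\{V>k\}$ we have $Z^m - V^m \le Z^m 1_{\{Z>k/2\}} - \frac12 k^{m-1}(V-k)$. So~\eqref{eq:kato} gives $I_k(t)-I_k(s) \le c\int_s^t (J_k - \frac12 k^{m-1}I_k(\tau)) \d\tau$ for $s \le t$. Since $I_k$ is continuous and $I_k(0)=0$, it follows that
\begin{align} \label{eq:level}
I_k(t) \le 2k^{1-m}J_k \qquad (t \ge 0).
\end{align}

In a second step, we treat the case $q<m$. Here $\ell = m>1$, and $J_k \le Cn^m$ by~\eqref{eq:mult}. Hence
\begin{align*}
\int_{\{V(t)>2n\}} V(t)^q \le C\int_n^{\infty} k^{q-2}I_k(t) \d k \le Cn^m \int_n^{\infty} k^{q-m-1} \d k \le Cn^q,
\end{align*}
while the rest of $\Omega$ contributes at most $|\Omega|(2n)^q$.
\smallskip

In a third step, we treat the case $q>m$ by the splitting used in the Marcinkiewicz interpolation theorem. Fix $m<r_1<q<r_2<\infty$ and put $B := |a|+b$. Define $Z_1$ and $Z_2$ like $Z$, but with $a$ and $b$ multiplied by $1_{\{B>k\}}$ and by $1_{\{B \le k\}}$, respectively. On $\{Z>k/2\}$ we have $\max\{Z_1,Z_2\} \ge Z/2 > k/4$, and therefore $Z^m \le Ck^{m-r_1}Z_1^{r_1} + Ck^{m-r_2}Z_2^{r_2}$. By~\eqref{eq:mult},
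\begin{align*}
J_k \le Ck^{m-r_1}\int_{\{B>k\}} B^{r_1} + Ck^{m-r_2}\int_{\{B \le k\}} B^{r_2}.
\end{align*}
With~\eqref{eq:level} and Fubini's theorem we conclude that
\begin{align*}
\norm{V(t)}_q^q = q(q-1)\int_0^{\infty} k^{q-2}I_k(t) \d k \le C\int_0^{\infty} k^{q-m-1}J_k \d k \le C\norm{B}_q^q \le Cn^q.
\end{align*}

In a fourth step, we treat the case $q=m=2$, in which these integrals over $k$ diverge. We subtract from $V$ a nonnegative corrector that vanishes at the time of interest and leaves a source with a time-independent majorant. Fix $t>0$, put $z(s) := M_s^v a$, and extend $z$ and $v$ by zero to negative times. Define
\begin{align*}
z_{\sigma}(s) := \e^{-\sigma A}z(s-\sigma) = \int_{\sigma}^{\infty} A\e^{-rA}a \; v(s-r) \d r, \qquad
\Psi(s) := \int_0^{t-s} z_{\sigma}(s)^2 \d\sigma
\end{align*}
for $\sigma \ge 0$ and $0 \le s \le t$. The function $z$ is Lipschitz on $\R$ with values in a finite-dimensional subspace of $\D$. So $\Psi \in \W_t$, and we may differentiate under the integral sign. From $(\partial_{\sigma}+\partial_s+A)z_{\sigma} = 0$ we get $(\partial_s+A)(z_{\sigma}^2) = -\partial_{\sigma}(z_{\sigma}^2) - 2|\nabla z_{\sigma}|^2$, and thus
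\begin{align} \label{eq:corrector}
z(s)^2 - P\Psi(s) = 2z_{t-s}(s)^2 + 2\int_0^{t-s} |\nabla z_{\sigma}(s)|^2 \d\sigma.
\end{align}
We bound the right-hand side independently of $s$. Hardy's inequality gives, pointwise in $\Omega$,
\begin{align*}
\int_0^{\infty} |\nabla z_{\sigma}(s)|^2 \d\sigma
\le \int_0^{\infty} \Big( \int_{\sigma}^{\infty} |\nabla A\e^{-rA}a| \d r \Big)^2 \d\sigma
\le 4\int_0^{\infty} r^2 |\nabla A\e^{-rA}a|^2 \d r,
\end{align*}
and expanding in eigenfunctions shows that the last expression has integral $\norm{a}_2^2$ over $\Omega$. Next, with $\tau := t-s>0$,
\begin{align*}
z_{\tau}(s) = \int_{2\tau}^{\infty} A\e^{-(r-\tau)A}a \; v(t-r) \d r, \qquad
\e^{-\tau A}z(t) = \int_0^{\infty} A\e^{-(r+\tau)A}a \; v(t-r) \d r.
\end{align*}
By~\eqref{eq:max} with $j=1$ and $j=2$, these two functions differ by at most
\begin{align*}
Ca^* \Big( \int_0^{2\tau} \frac{\d r}{r+\tau} + \int_{2\tau}^{\infty} \int_{r-\tau}^{r+\tau} \frac{\d\rho}{\rho^2} \d r \Big) = 2C(\log 3)\, a^*.
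\end{align*}
Hence $|z_{t-s}(s)| \le C(a^* + z(t)^*)$. Altogether, \eqref{eq:corrector} yields $z^2 \le P\Psi + \Phi$ on $Q_t$, where $\Phi \ge 0$ is independent of $s$ and $\norm{\Phi}_1 \le C\norm{a}_2^2$.

Now put $w := V - 2c\Psi$ and $\tilde{Z} := (2\Phi+2b^2)^{1/2}$. Since $w \le V$ and $Z^2 \le 2z^2+2b^2$, we have $w(0) \le 0$ and $Pw \le c\tilde{Z}^2 - cw^2$ on $\{w>0\}$. As $\Psi(t)=0$, Lemma~\ref{lm:model}~(iii) gives $V(t) = w(t) \le V[\tilde{Z}](t)$. By Lemma~\ref{lm:model}~(ii), $\norm{V(t)}_2 \le \|\tilde{Z}\|_2 \le Cn$.
\end{proof}

We say that the disturbance $hu$ has \emph{size at most $n$} if $hu = Pz+F$ for some $z \in C(\R_0^+,L^{\ell})$ with $z(0)=0$ and some measurable $F$ such that
\begin{align} \label{eq:size}
|z(t)| \le |M_t^v a| + b \qquad \text{and} \qquad |F(t)| \le b^m,
\end{align}
where $\norm{v}_{\infty} \le 1$, $b \ge 0$ and $\norm{a}_{\ell}+\norm{b}_{\ell} \le n$. The zero disturbance has size at most $0$. Moreover,
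\begin{align} \label{eq:size-N}
hu(\cdot+\tau) \text{ has size at most } n \qquad (h \in \cH,\ \tau \ge 0,\ n > N(\norm{u}_{\infty}h)).
\end{align}
To see this for $u \ne 0$, write $\norm{u}_{\infty}h = Aa+f$ with $\norm{a}_{\ell} + \norm{f}_{\ell/m}^{1/m} \le n$, and take $v := u(\cdot+\tau)/\norm{u}_{\infty}$, $z(t) := M_t^v a$, $F := fv$ and $b := |f|^{1/m}$.

\begin{lm} \label{lm:wp}
Assume Condition~\ref{cond}, let $hu$ have size at most $n$, and let $y_0 \in L^q$. Then~\eqref{eq:rd} has a unique global solution $y$ with $y(0)=y_0$. It belongs to $C(\R_0^+,L^q)$ and satisfies
\begin{align} \label{eq:dissip}
\norm{y(t)}_q \le \e^{-\omega t}\norm{y_0}_q + C(1+n) \qquad (t \ge 0).
\end{align}
If $\ol{y}$ is a global solution of the undisturbed equation with $|\ol{y}| \le R$, then, with $\Lambda = \Lambda_R$ and some $E \ge 0$,
\begin{align} \label{eq:track}
|y(t)-\ol{y}(t)| \le \e^{t(\Lambda-A)}|y_0-\ol{y}(0)| + E(t), \qquad \norm{E(t)}_q \le C_R\,\e^{\Lambda t} n \qquad (t \ge 0).
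\end{align}
\end{lm}

\begin{proof}
We begin with uniqueness and existence. The difference of two solutions $y_1,y_2$ lies in $\W_T$, and $P(y_1-y_2) \le \lambda(y_1-y_2)$ on $\{y_1>y_2\}$. So~\eqref{eq:kato} gives
\begin{align} \label{eq:order}
\norm{(y_1(t)-y_2(t))^+}_1 \le \e^{\lambda t}\norm{(y_1(0)-y_2(0))^+}_1,
\end{align}
which implies uniqueness. With $z$ and $F$ from~\eqref{eq:size}, a function $y = w+z$ is a solution if and only if $w \in \W_T \cap L^m(Q_T)$ and
\begin{align} \label{eq:w}
Pw = g(w+z)+F, \qquad w(0)=y_0.
\end{align}
Let $z_j$, $F_j$, $y_{0j}$ be the truncations of $z$, $F$, $y_0$ at $\pm j$. With these data, \eqref{eq:w} has a local bounded solution $w_j$. It is global by~\eqref{eq:kato}, because the right-hand side has the sign of $-w$ for large $|w|$. Put $Z := C(1+|M^v_t a|+b)$ with $C$ large. By~\eqref{eq:g1},
\begin{align} \label{eq:wj}
\sgn(w_j)\,Pw_j \le -c|w_j|^m + cZ^m.
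\end{align}
Lemma~\ref{lm:model}~(iii), applied to $\pm w_j$, shows that $|w_j| \le \ol{V} := V[Z,|y_0|] \in L^m(Q_T)$. Therefore $Pw_j = g(w_j+z)+F+\eps_j$, where
\begin{align*}
|\eps_j| \le C\big(1+\ol{V}^m+|z|^m\big)1_{\{|z|>j\}} + |F-F_j| \longrightarrow 0 \quad \text{in } L^1(Q_T).
\end{align*}
By~\eqref{eq:kato}, $g' \le \lambda$ and Gr\"onwall's lemma, $(w_j)$ is a Cauchy sequence in $C([0,T],L^1)$. By dominated convergence its limit $w$ solves~\eqref{eq:w}.
\smallskip

We turn to~\eqref{eq:dissip} and continuity. The limit $w$ also satisfies~\eqref{eq:wj}, so Lemma~\ref{lm:model}~(iii) with $x=0$ gives
\begin{align} \label{eq:pointwise}
|y(t)| \le \e^{-tA}|y_0| + |z(t)| + V[Z](t).
\end{align}
Now~\eqref{eq:dissip} follows from~\eqref{eq:mult} and Lemma~\ref{lm:key}. Given $\eps>0$, approximate $a$ by an element of $\D$ and $b$ by a bounded function. This gives $Z \le K_{\eps} + |M_t^v a_{\eps}| + b_{\eps}$ with a constant $K_{\eps}$ and $\norm{a_{\eps}}_{\ell}+\norm{b_{\eps}}_{\ell} \le \eps$. By Lemmas~\ref{lm:model} and~\ref{lm:key}, $V[Z](t)$ is at most $2^{m-1}K_{\eps}$ plus a function of $L^q$-norm at most $C\eps$. So by~\eqref{eq:pointwise} the functions $|y(t)|^q$, $t \in [0,T]$, are uniformly integrable. Since $y \in C([0,T],L^1)$, Vitali's theorem yields $y \in C([0,T],L^q)$.
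\smallskip

Finally, $\tilde{w} := y-z-\ol{y}$ satisfies $P\tilde{w} = g(\ol{y}+\tilde{w}+z)-g(\ol{y})+F$. By~\eqref{eq:g3}, Lemma~\ref{lm:model}~(iii) applies to $\pm\tilde{w}$ with $x=0$, $Y = \Lambda|z|$ and $\tilde{Z} := C_R(|M_t^v a|+b)$ in place of $Z$. This gives the first part of~\eqref{eq:track} with
\begin{align*}
E(t) := |z(t)| + V[\tilde{Z}](t) + \Lambda\int_0^t \e^{(t-s)(\Lambda-A)} \big( |z(s)| + V[\tilde{Z}](s) \big) \d s.
\end{align*}
The second part follows from~\eqref{eq:mult} and Lemma~\ref{lm:key}.
\end{proof}

It remains to collect some properties of the undisturbed semigroup $S(t)$ on $L^2$ and of its global attractor $\Theta$, that is, the compact set with $S(t)\Theta = \Theta$ which attracts all bounded sets. The existence of a maximal equilibrium is well known~\cite{RV}, and we include the short argument.

\begin{lm} \label{lm:attr}
Assume Condition~\ref{cond}. There is a $\beta_0 \in \mathcal{KL}$ with
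\begin{align} \label{eq:ugas}
\norm{S(t)x}_{\Theta,2} \le \beta_0(\norm{x}_{\Theta,2},t) \qquad (x \in L^2,\ t \ge 0).
\end{align}
For all large $R$, the set $\{x : |x| \le R\}$ is forward invariant and contains $\Theta$. Moreover, there is an equilibrium $\theta_+ \in \Theta$ with $\theta \le \theta_+$ for all $\theta \in \Theta$.
\end{lm}

\begin{proof}
The estimate~\eqref{eq:ugas} is Lemma~2.6 of~\cite{DKS}. For $u=0$, \eqref{eq:pointwise} gives $|S(1)x| \le \e^{-A}|x|+C$, so $\Theta = S(1)\Theta$ is bounded in $L^{\infty}$. Forward invariance follows from~\eqref{eq:kato} with $k=R$, since $g(r)r \le 0$ for large $|r|$. By~\eqref{eq:order}, $S(t)$ preserves order and is continuous w.r.t.~the $L^1$-norm. So for large $R$ the functions $S(t)R$ decrease in $t$ and dominate $S(t)\Theta = \Theta$. Their limit $\theta_+$ is an equilibrium and hence lies in $\Theta$.
\end{proof}

In particular, $\Theta$ is compact in $L^q$. We call $\Theta$ \emph{exponentially stable} if~\eqref{eq:ugas} holds with $\beta_0(\rho,t) = C\e^{-\nu t}\rho$ for some $\nu>0$.

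\section{A global input-to-state stability result}

In the next two lemmas, $y$ is the solution with initial value in $L^q$ for a disturbance all of whose translates $hu(\cdot+\tau)$, $\tau \ge 0$, have size at most $n$. We write $\delta(t) := \norm{y(t)}_{\Theta,q}$. By uniqueness, every estimate for $\delta$ can be restarted at any later time. From~\eqref{eq:dissip} we obtain a constant $C_0$ with
\begin{align} \label{eq:practical}
\delta(t) \le \e^{-\omega t}\delta(0) + C_0(1+n) \qquad (t \ge 0),
\end{align}
and we set $\rho_0 := 1+2C_0$. We first prove an estimate in which the disturbance term is still allowed to grow in time.

\begin{lm} \label{lm:finite}
Assume Condition~\ref{cond}. There are constants $C$ and $K$ such that, with the $\mathcal{KL}$-function $\beta_1(\rho,t) := C\beta_0(C\rho,(t-2)^+) + C\e^{-t}\rho$,
\begin{align} \label{eq:finite}
\delta(t) \le \beta_1(\delta(0),t) + K\e^{Kt}n \qquad (t \ge 0)
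\end{align}
whenever $\delta(0) \le \rho_0$.
\end{lm}

\begin{proof}
Choose $\theta \in \Theta$ with $\norm{y(0)-\theta}_q = \delta(0)$, and apply~\eqref{eq:track} with $\ol{y} = S(\cdot)\theta$. We obtain $\delta(t) \le C(\delta(0)+n)$ for $t \le 2$, which is~\eqref{eq:finite} for these $t$. Since $\e^{-A}$ maps $L^q$ into $L^{\infty}$, we also obtain
\begin{align*}
|y(1)-S(1)\theta| \le C_1\delta(0) + E(1), \qquad \norm{E(1)}_q \le Cn.
\end{align*}
Let $x$ be the sum of $S(1)\theta$ and the truncation of $y(1)-S(1)\theta$ at $\pm C_1\delta(0)$. Then
\begin{align*}
\norm{x-S(1)\theta}_{\infty} \le C_1\delta(0) \qquad \text{and} \qquad \norm{y(1)-x}_q \le Cn.
\end{align*}
As $\delta(0) \le \rho_0$, Lemma~\ref{lm:attr} shows that $|S(\cdot)x| \le R$ with $R$ independent of $y$. So we may use~\eqref{eq:track} again, starting at time $1$, and find
\begin{align*}
\norm{y(t)-S(t-1)x}_q \le K\e^{Kt}n \qquad (t \ge 1).
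\end{align*}
Lastly, \eqref{eq:track} for the zero disturbance and trajectories $\ol{y}$ in $\Theta$ gives $\norm{S(1)x'}_{\Theta,q} \le C\norm{x'}_{\Theta,2}$ for all bounded $x'$. With~\eqref{eq:ugas} this yields $\norm{S(t-1)x}_{\Theta,q} \le C\beta_0(C\delta(0),t-2)$ for $t \ge 2$, and~\eqref{eq:finite} follows.
\end{proof}

To remove the factor $\e^{Kt}$, we use~\eqref{eq:finite} only on time intervals whose length is of order $\log(1/n)$. Balancing attraction against the growth of errors in this way is a classical device in the perturbation theory of attractors~\cite{BV}.

\begin{lm} \label{lm:global}
Assume Condition~\ref{cond}. There are $\beta \in \mathcal{KL}$ and $\gamma_0 \in \mathcal{K}_{\infty}$, depending only on $\Omega,g,p,q$, such that $\gamma_0(n) \le Cn$ for $n \ge 1$ and
\begin{align*}
\delta(t) \le \beta(\delta(0),t) + \gamma_0(n) \qquad (t \ge 0)
\end{align*}
for all values of $\delta(0)$ and $n$. If $\Theta$ is exponentially stable, one can take $\beta(\rho,t) = C\e^{-\nu t}\rho$ with some $\nu>0$ and $\gamma_0(n) = Cn$.
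\end{lm}

\begin{proof}
It is enough to consider $n>0$. For $0<n \le 1$ put
\begin{align*}
\tau_n := \frac{1}{2K}\log\frac1n \qquad \text{and} \qquad \gamma_1(n) := \beta_1(\rho_0,\tau_n) + K\sqrt{n}.
\end{align*}
With $\gamma_1(0) := 0$, the function $\gamma_1$ is continuous and increasing on $[0,1]$. We claim that the assertion holds with
\begin{align*}
\beta(\rho,t) := \beta_1(\rho_0\rho,t/2) + \rho_0\e^{-\omega t/2}\rho \qquad \text{and} \qquad \gamma_0(n) := \gamma_1(\min\{n,1\}) + 2C_0n.
\end{align*}
For $n \ge 1$ this is immediate from~\eqref{eq:practical}, so let $n \le 1$. If $\delta \le \rho_0$ on $[t_0,\infty)$, then
\begin{align} \label{eq:window}
\delta(t) \le \beta_1(\delta(t_0),t-t_0) + \gamma_1(n) \qquad (t \ge t_0).
\end{align}
Indeed, apply~\eqref{eq:finite} on $[t_0,t]$ if $t-t_0 \le \tau_n$, and on $[t-\tau_n,t]$ otherwise. Now fix $t$ and distinguish three cases. If $\delta(0) \le 1$, then by~\eqref{eq:practical} we may take $t_0=0$ in~\eqref{eq:window}. If $1<\delta(0) \le \e^{\omega t/2}$, we may take $t_0=t/2$, and $\delta(t_0) \le \rho_0 \le \rho_0\delta(0)$. If $\delta(0)>\e^{\omega t/2}$, then~\eqref{eq:practical} gives $\delta(t) \le \rho_0\e^{-\omega t/2}\delta(0)$ directly. In each case the claim follows.
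\smallskip

If $\Theta$ is exponentially stable, then $\beta_1$ is linear in $\rho$, and there is a $\tau>0$ with $\beta_1(\rho,\tau) \le \rho/2$ for all $\rho$ and $\e^{-\omega\tau} \le 1/4$. Use~\eqref{eq:finite} if $\delta(0) \le \rho_0$. Otherwise use~\eqref{eq:practical} and $C_0 \le \delta(0)/2$. In both cases
\begin{align*}
\delta(\tau) \le \tfrac34\delta(0) + Cn \qquad \text{and} \qquad \delta(t) \le C(\delta(0)+n) \quad (0 \le t \le \tau).
\end{align*}
Iterating these inequalities proves the last assertion.
\end{proof}

We can now state and prove the main result.

\begin{thm} \label{thm:main}
Assume Condition~\ref{cond} and let $\Theta$ be the global attractor of the undisturbed equation. For $h \in \D'$ the following are equivalent.
\begin{itemize}
\item[(i)] $h \in \cH$.
\item[(ii)] For all $y_0 \in L^q$ and $u \in \U$, equation~\eqref{eq:rd} has a unique global solution $y$ with $y(0)=y_0$, and $y \in C(\R_0^+,L^q)$. Moreover, there are $\beta \in \mathcal{KL}$ and $\gamma \in \mathcal{K}$ such that all these solutions satisfy~\eqref{eq:iss}.
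\item[(iii)] For some $T>0$ and some $u \in \U$ that does not vanish almost everywhere on $(0,T)$, equation~\eqref{eq:rd} has a solution on $[0,T]$ that belongs to $L^q(Q_T)$.
\end{itemize}
In this case, with the functions $\beta$ and $\gamma_0$ from Lemma~\ref{lm:global}, which do not depend on $h$,
\begin{align} \label{eq:main}
\norm{y(t)}_{\Theta,q} \le \beta(\norm{y_0}_{\Theta,q},t) + \gamma_0\big( N(\norm{u}_{\infty}h) \big) \qquad (t \ge 0,\ y_0 \in L^q,\ u \in \U).
\end{align}
\end{thm}

\begin{proof}
Assume~(i). By~\eqref{eq:size-N}, Lemmas~\ref{lm:wp} and~\ref{lm:global} apply with every $n>N(\norm{u}_{\infty}h)$. This gives well-posedness and, by continuity of $\gamma_0$, the estimate~\eqref{eq:main}. If $h=0$, any $\gamma$ will do in~(ii). If $h \ne 0$, then $N(h)>0$, because $|\langle h,\phi_k\rangle| \le C_k(N(h)+N(h)^m)$. Since moreover
\begin{align*}
\vartheta N(rh) \le N(\vartheta rh) \le \vartheta^{1/m}N(rh) \qquad (r>0,\ 0<\vartheta \le 1),
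\end{align*}
the function $r \mapsto N(rh)$ belongs to $\mathcal{K}_{\infty}$. So~(ii) holds with $\gamma(r) := \gamma_0(N(rh))$.

It is clear that (ii) implies (iii). Assume~(iii). Then $y \in L^{\ell}(Q_T)$ and $g(y) \in L^{\ell/m}(Q_T)$. Choose $\psi \in C_c^{\infty}(0,T)$ with $\int\psi u \d t = 1$. Testing~\eqref{eq:sol} with $\psi$ gives
\begin{align} \label{eq:average}
h = A\int_0^T \psi y \d t - \int_0^T \big( \psi' y + \psi g(y) \big) \d t \in AL^{\ell} + L^{\ell/m},
\end{align}
which is~(i).
\end{proof}

In the setting of~\cite{DKS}, where $q=2$ and $h \in L^2 \subset L^{\ell/m}$, we have $N(rh) \le C(r\norm{h}_2)^{1/m}$. So~\eqref{eq:iss} holds globally, with a gain that is $O(r^{1/(p-1)})$ as $r \to \infty$.

Here are some other admissible profiles. By Green's formula, the boundary condition $y = h_0u(t)$ on $\partial\Omega$ corresponds to $h = Aa$, where $a$ is the harmonic extension of $h_0$. It is covered whenever $a \in L^{\ell}$, for instance when $h_0$ is bounded. A Dirac measure in $\Omega$ is covered if $\ell(d-2)<d$, because the Green function then lies in $L^{\ell}$. If $q=2 \le m$, every $h \in L^1$ is covered in every dimension, although $L^1 \not\subset H^{-2}$ for $d \ge 4$. Thus the nonlinear equation can tolerate profiles that the linear heat equation does not. The next section shows that the opposite occurs as well.

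\section{Some optimality results}

We first locate $\cH$ in the Sobolev scale. Put
\begin{align*}
\sigma_c := 2 \quad \text{if } m \le 2, \qquad \qquad \sigma_c := \max\Big\{ \frac{m}{m-1},\ 2-\frac d2+\frac dm \Big\} \in (1,2) \quad \text{if } m>2.
\end{align*}

\begin{cor} \label{cor:sobolev}
Assume Condition~\ref{cond} with $q=2$. Then assertion~(ii) of Theorem~\ref{thm:main} holds for every $h \in H^{-\sigma}$ if and only if $\sigma \le \sigma_c$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, we have to decide when $H^{-\sigma} \subset \cH$.
\smallskip

In a first step, we show that $H^{-\sigma_c} \subset \cH$. Let $h=Aa$ with $a \in H^{\alpha}$ and $\alpha := 2-\sigma_c$. If $m \le 2$, then $a \in L^2 = L^{\ell}$. If $m>2$ and $\alpha = d/2-d/m$, then $a \in L^m = L^{\ell}$ by Sobolev's embedding. In the remaining case, $m>2$ and $\alpha = 1-\nu$ with $\nu := 1/(m-1)$. The inclusion is then a dual form of a Gagliardo--Nirenberg inequality, and we prove it by a pointwise optimization in the manner of Hedberg~\cite{He}. Put $F_t := tA\e^{-tA}a$. Expansion in eigenfunctions shows that
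\begin{align*}
a = 4\int_0^{\infty} tA\e^{-tA}F_t \frac{\d t}{t} \qquad \text{and} \qquad B := \int_0^{\infty} t^{-\alpha}F_t^2 \frac{\d t}{t} \in L^1.
\end{align*}
Split $F_t = F_{1,t}+F_{2,t}$, where $F_{1,t} := F_t 1_{\{|F_t|>t^{-\nu}\}}$. Then
\begin{align*}
\norm{tA^2\e^{-tA}F_{1,t}}_1 \le Ct^{-1}\norm{F_{1,t}}_1 \le Ct^{-\alpha}\norm{F_t}_2^2,
\end{align*}
so $f := 4\int_0^{\infty} tA^2\e^{-tA}F_{1,t} \d t/t$ belongs to $L^1$. For the other part we have, pointwise and for every $\tau>0$,
\begin{align*}
\int_0^{\infty} |F_{2,t}| \frac{\d t}{t} \le \int_0^{\tau} |F_t| \frac{\d t}{t} + \int_{\tau}^{\infty} t^{-\nu} \frac{\d t}{t} \le C\tau^{\alpha/2}B^{1/2} + C\tau^{-\nu}.
\end{align*}
The choice $\tau = B^{-1/m'}$ (or $\tau \to \infty$ where $B=0$) bounds this by $CB^{1/m}$. By~\eqref{eq:max} it follows that
\begin{align*}
\int_0^{\infty} \big|\pair{F_{2,t},tA\e^{-tA}\phi}\big| \frac{\d t}{t} \le C\int_{\Omega} B^{1/m}\phi^* \le C\norm{B}_1^{1/m}\norm{\phi}_{m'} \qquad (\phi \in \D).
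\end{align*}
Hence $\tilde{a} := 4\int_0^{\infty} tA\e^{-tA}F_{2,t} \d t/t$, defined in $\D'$, belongs to $L^m$. So $h = A\tilde{a}+f \in \cH$.
\smallskip

In a second step, we show that $H^{-\sigma} \subset \cH$ forces $\sigma \le \sigma_c$. We may assume $\sigma>1$, and constants may now depend on $\sigma$. Every $h \in \cH$ is bounded on $\D$ w.r.t.~the norm $\norm{A\phi}_{\ell'}+\norm{\phi}_{\infty}$. So H\"older's inequality for the eigenfunction expansion and the uniform boundedness principle give
\begin{align*}
\norm{\nabla\phi}_2^{\sigma}\norm{\phi}_2^{1-\sigma} \le \|A^{\sigma/2}\phi\|_2 \le C\big( \norm{A\phi}_{\ell'}+\norm{\phi}_{\infty} \big) \qquad (0 \ne \phi \in \D).
\end{align*}
This extends to nonzero $\phi \in C_c^{\infty}(\Omega)$, whose expansions converge in $C^2(\ol{\Omega})$. Fix $0 \ne \chi \in C_c^{\infty}(\R^d)$ and $\vartheta \in [0,d]$. For large $k$, let $\phi$ be a sum of translates of $\chi(k\,\cdot)$ with disjoint supports in $\Omega$, their number being comparable to $k^{d-\vartheta}$. We obtain
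\begin{align*}
k^{\sigma-\vartheta/2} \le C\big( k^{2-\vartheta/\ell'}+1 \big)
\end{align*}
with $C$ independent of $k$. The choice $\vartheta=0$ gives $\sigma \le 2$. For $m>2$, the choice $\vartheta = \min\{d,2m'\}$ gives $\sigma \le 2-\vartheta(1/2-1/m) = \sigma_c$.
\end{proof}

Next, we bound the gain from below. The idea is to start at the maximal equilibrium, so that every upward deviation counts towards the distance from $\Theta$.

\begin{thm} \label{thm:lower}
Assume Condition~\ref{cond} with $q \ge m$, and let $h \in \cH$. If~\eqref{eq:iss} holds for all solutions with some $\beta \in \mathcal{KL}$ and $\gamma \in \mathcal{K}$, then
\begin{align*}
N(rh) \le C\gamma(r) \qquad (r>0),
\end{align*}
where $C$ depends only on $\Omega,g,p,q$.
\end{thm}

\begin{proof}
Let $y_1$ and $y_2$ be the solutions with initial value $\theta_+$ and constant inputs $r$ and $-r$. Put $x_i := y_i-\theta_+$ and $Y := x_1^+ + x_2^+$. Since $x_i^+ \le |y_i-\theta|$ for all $\theta \in \Theta$, the estimate~\eqref{eq:iss} gives $\norm{Y(t)}_q \le 2\gamma(r)$ for all $t$. With $G := g(\theta_+ + \cdot)-g(\theta_+)$ we have
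\begin{align*}
Px_1 = G(x_1)+rh \qquad \text{and} \qquad Px_2 = G(x_2)-rh.
\end{align*}
So $w := -x_1-x_2$ belongs to $\W_1$, and $w(0)=0$. By~\eqref{eq:g2},
\begin{align*}
-G(x_i) \le \Lambda x_i^- - 2^mc(x_i^-)^m + \Lambda x_i^+ + \Lambda(x_i^+)^m.
\end{align*}
We add these two inequalities and use $x_1^- + x_2^- = w+Y$ to obtain
\begin{align*}
Pw \le \Lambda w - cw^m + 2\Lambda Y + \Lambda Y^m \qquad \text{on } \{w>0\}.
\end{align*}
Since $q \ge m$, parts (ii) and (iii) of Lemma~\ref{lm:model} yield $\norm{w^+}_{L^q(Q_1)} \le C\gamma(r)$. As $|x_1| \le w^+ + 2Y$, we also have $\norm{x_1}_{L^q(Q_1)} \le C\gamma(r)$.

By~\eqref{eq:g2} we can write $G(x_1) = G_1+G_2$ with $|G_1| \le \Lambda|x_1|$ and $|G_2| \le \Lambda|x_1|^m$. Fix $\psi \in C_c^{\infty}(0,1)$ with integral $1$. As in~\eqref{eq:average}, we find $rh = Aa+f$ with
\begin{align*}
a := \int_0^1 \psi x_1 \d t - A^{-1}\int_0^1 (\psi'x_1+\psi G_1) \d t \qquad \text{and} \qquad f := -\int_0^1 \psi G_2 \d t.
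\end{align*}
Since $A^{-1}$ is bounded on $L^q$, we have $\norm{a}_q \le C\gamma(r)$ and $\norm{f}_{q/m} \le C\gamma(r)^m$. As $\ell = q$, this is the assertion.
\end{proof}

Together with~\eqref{eq:main}, this shows for $q \ge m$ that $N(rh)$ is the optimal gain up to constants in the range $N(rh) \ge 1$, and for all $r$ if $\Theta$ is exponentially stable. Our last result concerns the input norm
\begin{align*}
\norm{u}_* := \sup_{t \ge 0} \Big| \int_0^t \e^{-(t-s)}u(s) \d s \Big| \le \norm{u}_{\infty}.
\end{align*}
It is much weaker than the supremum norm. For $u(t) = \sqrt{k}\cos(kt)$, for example, it tends to $0$ as $k \to \infty$.

\begin{thm} \label{thm:filter}
Assume Condition~\ref{cond}. If $h \in L^{\ell}$, then, with $\beta$ and $\gamma_0$ from Lemma~\ref{lm:global},
\begin{align*}
\norm{y(t)}_{\Theta,q} \le \beta(\norm{y_0}_{\Theta,q},t) + \gamma_0\big( C\norm{h}_{\ell}\norm{u}_* \big) \qquad (t \ge 0,\ y_0 \in L^q,\ u \in \U).
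\end{align*}
Conversely, if $q \ge m$, $h \in \cH$ and~\eqref{eq:iss} holds for all solutions with $\norm{u}_*$ in place of $\norm{u}_{\infty}$, then $h \in L^q$.
\end{thm}

\begin{proof}
Let $h \in L^{\ell}$ and $u \ne 0$, and put $U(t) := \int_0^t \e^{-(t-s)}u(s)\d s$, so that $u = U'+U$. Set
\begin{align*}
v := U/\norm{u}_*, \qquad a := \norm{u}_*(A^{-1}h-h), \qquad b := \norm{u}_*|h|, \qquad z(t) := hU(t)+M_t^v a.
\end{align*}
Then $Pz = hU' + (Ah)U + (h-Ah)U = hu$, and~\eqref{eq:size} holds with $F=0$. So $hu$ has size at most $C\norm{h}_{\ell}\norm{u}_*$. Replacing $u$ by $u(\cdot+\tau)$ replaces $U(t)$ by $U(t+\tau)-\e^{-t}U(\tau)$, whence $\norm{u(\cdot+\tau)}_* \le 2\norm{u}_*$. Lemma~\ref{lm:global} now gives the estimate.

For the converse, let $y_k$ be the solution with initial value $0$ and input $u_k := k1_{[0,1/k]}$. Since $\norm{u_k}_* \le 1$, the functions $y_k(t)$ are bounded in $L^q$, uniformly in $k$ and $t$. As $q \ge m$, the functions $g(y_k(t))$ are then bounded in $L^1$. Integrating~\eqref{eq:sol} over $[0,1/k]$ shows that $\pair{y_k(1/k),\phi} \to \pair{h,\phi}$ for all $\phi \in \D$. By weak compactness, $h \in L^q$.
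\end{proof}

Some questions remain open. Theorem~\ref{thm:main} covers the state space $L^2$ for all $p$, but not the space $L^{p-1}$ for $p \ne 3$, because the corrector in Lemma~\ref{lm:key} is adapted to squares. For $q<m$ we do not claim that the gain in~\eqref{eq:main} is optimal. Finally, if $\Theta$ is not exponentially stable, the behavior of $\gamma_0$ near $0$ depends on the attraction rate $\beta_0$, which we have not estimated.

\end{document}
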